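\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Every rung of the ladder:\\ Adaptive risk estimation for the whole leaderboard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The leaderboard algorithms of Blum and Hardt (2015) and Hardt (2017) protect one number, the best score among $k$ adaptively chosen models. We show that a holdout set of size $n$ can protect the scores at \emph{all $k$ ranks}, after every submission, with error $O(\log^{5/2}(kn)/\sqrt n)$. This is the non-adaptive rate up to logarithms. On unrestricted domains, earlier guarantees for this task were vacuous for $k\ge n^2$.

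Our algorithm is randomized and does not say which model holds which rank. Both features are necessary. We characterize the deterministic sample complexity of every Lipschitz feedback rule by a topological dimension. It follows that deterministic algorithms for our task fail after $\tilde O(n^2)$ submissions, so randomness gives an exponential advantage. If the models must be named, and ranks may be off by a factor $1+\rho$, the optimal error is $\tilde\Theta((\rho n)^{-1/3})$ once $k$ is a large enough polynomial in $n$.
\end{abstract}

\section{Introduction}

A benchmark publishes a table of results, and the next model is built by someone who has read the table. That model therefore depends on the holdout set used to score it. The theory of adaptive data analysis~\cite{DFHPRR,BNSSSU} measures the resulting loss of validity. If each of $k$ models is to receive its own score from $n$ samples, the optimal error is $1/\sqrt n+\sqrt k/n$ up to logarithms. The upper bound is a recent result of Gribelyuk et al.~\cite{GLL}, and the lower bound comes from fingerprinting codes~\cite{HU,SU}. In particular, nothing can be guaranteed after about $n^2$ submissions.

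Blum and Hardt~\cite{BH} escaped this limit by asking only for the best score so far. Their Ladder algorithm has error $\tilde O(n^{-1/3})$, with a logarithmic dependence on $k$. Hardt's randomized Shaky Ladder~\cite{Hardt} improves this to $\tilde O(n^{-2/5})$, and he conjectured that the right exponent is $1/2$. Both algorithms rely on the fact that the best score can improve by $\alpha$ only $1/\alpha$ times, so that almost all submissions receive no feedback.

A leaderboard, however, has more than one row. Blum and Hardt suggested running one Ladder per rank, but the resulting bounds deteriorate polynomially in the number of ranks. There is an evident obstacle to doing better. If every model has risk $0$ or $1$, an accurate sorted list of scores reveals the risk of every model. Feedback cannot be rare, and the transcript cannot be short. Allouah and Duchi~\cite{AD} recently showed that another modest enrichment, to $O(\log k)$ evaluation criteria, brings back the full $\sqrt k$ cost. One might expect the same of a complete table.

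\subsection{Our contributions}

We show that, up to logarithms, the scores in all rows cost no more than the score in the first.

\begin{theorem}[Informal version of Theorem~\ref{thm:ub}]\label{thm:i1}
There is an efficient algorithm that, given $n$ samples and $k$ adaptively chosen models, reports after every submission the $j$-th smallest risk so far, for every $j$. With high probability all reported values have error
\[
O\left(\frac{\log^{5/2}(kn)}{\sqrt n}\right).
\]
\end{theorem}

Error $\Omega(\sqrt{\log(k)/n})$ is unavoidable even for the first row and without adaptivity~\cite{BH}. So the exponent that Hardt conjectured for one rank holds for all ranks at once. The same accuracy follows for every symmetric function of the risks that is $1$-Lipschitz in the maximum norm. Examples are quantiles, trimmed means, and the average of the best $j$ models.

The idea is that the models that leak information also create room to hide it. Consider counting the models whose risk is below a threshold. A model far from the threshold is counted in the same way on every typical sample, so it reveals almost nothing about ours. A model near the threshold may legitimately be counted either way. After $V$ such models we can therefore add noise of order $V$ to the count, and the next one costs only about $1/V$ in privacy. These costs sum to a logarithm.

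Noise plays a larger role here than in the Shaky Ladder, where it improves an exponent. To show this, we assign a dimension $\dim_\alpha(F)$ to every Lipschitz rule $F$ for turning risks into feedback.

\begin{theorem}[Informal version of Theorem~\ref{thm:dim} and Corollary~\ref{cor:det}]\label{thm:i2}
At constant accuracy, the number of samples that a deterministic algorithm needs for a feedback rule is the dimension of the rule, up to logarithms and a constant change of scale. The sorted list of scores has dimension $\Omega(\sqrt k)$. Hence every deterministic algorithm for it has constant error after $O(n^2\log^2n)$ submissions.
\end{theorem}

By Theorem~\ref{thm:i1}, a randomized algorithm survives $\exp(\Omega(n^{1/5}))$ submissions. The closest earlier separation is due to Cohen et al.~\cite{CKM}. It concerns general queries, where the gap is quadratic.

Finally, we ask which model occupies which row. Attaching an accurate score to every name is the general estimation problem, so some relaxation is needed. We require that the model shown in place $j$ be about as good as the true $(1+\rho)j$-th best.

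\begin{theorem}[Informal version of Theorem~\ref{thm:names}]\label{thm:i3}
For $1/n\le\rho\le1$ and $k\ge n^{15}$, the optimal error of a leaderboard with names is $(\rho n)^{-1/3}$, up to a factor $O(\log^{2/3}k)$.
\end{theorem}

Thus the exponent $1/3$ of the original Ladder is optimal, among all algorithms, for ranking the whole field.

We use several earlier ideas. Our counter combines the binary tree mechanism~\cite{DNPR,CSS} with a data-dependent noise level in the spirit of smooth sensitivity~\cite{NRS}. To get the exponent $1/2$ we use the hierarchy of correcting sample blocks invented by Gribelyuk et al.~\cite{GLL}. We prove a variant suited to our needs, but the idea is theirs, and together with the sparse vector technique it would already handle the first row. Our deterministic algorithms open a fresh block of data when a test fails, as in~\cite{DFHPRR}. Topological obstructions to stability appear in the study of replicability~\cite{CMY}. Our attacks identify and disable sample points as in~\cite{HU,SU}. The attack behind Theorem~\ref{thm:i3} uses the correlation score of~\cite{DSSUV} and Hardt's device of shifting queries downward~\cite{Hardt}. Lyu and Talwar~\cite{LT} gave a related attack that proceeds in batches.

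\subsection{Preliminaries}

We identify a model with its loss function $f\colon X\to[0,1]$, where $X$ is a finite set of labeled examples of arbitrary size. The sample $S$ consists of $n$ independent draws from an unknown distribution $\cD$. We write $\cD(f)$ for the expectation of $f$, called its \emph{risk}, and $S(f)$ for its average over $S$. An analyst submits models $f_1,\dots,f_k$ one at a time. It may know $\cD$ and the algorithm, and it sees all earlier outputs, but it does not see $S$. Logarithms are natural, $k\ge2$, and $\beta\le1/2$.

\paragraph{Full leaderboard error.}
Let $r_{t,1}\le\dots\le r_{t,t}$ be the risks of $f_1,\dots,f_t$ in sorted order.

\begin{definition}
The \emph{full leaderboard error} of estimates $R_{t,j}$, where $R_{t,1},\dots,R_{t,t}$ are output in round $t$, is $\max_{1\le j\le t\le k}|R_{t,j}-r_{t,j}|$.
\end{definition}

Keeping only $j=1$ gives the leaderboard error of~\cite{BH}. For any notion of error, an algorithm is \emph{$(\alpha,\beta)$-accurate} if its error is at most $\alpha$ with probability at least $1-\beta$, for every domain, distribution and analyst. We often use that moving each entry of a list by at most $\eta$ moves each entry of the sorted list by at most $\eta$.

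\paragraph{Differential privacy.}
A query has \emph{sensitivity} $\gamma$ if replacing one sample point changes its value by at most $\gamma$. An interactive algorithm is \emph{$(\eps,\delta)$-private} if $\Pr_S(\cE)\le e^\eps\Pr_{S'}(\cE)+\delta$ for every analyst, every set $\cE$ of transcripts, and all $S,S'$ that differ in one point. We need four standard facts.

\begin{fact}[Concurrent composition \cite{Lyu,VZ}]\label{f:comp}
If $(\eps_i,\delta_i)$-private interactive algorithms run with independent coins and arbitrarily interleaved queries, the combination is $(\sum_i\eps_i,\sum_i\delta_i)$-private.
\end{fact}

\begin{fact}[Sparse vector {\cite[Section 3.6]{DR}}]\label{f:sv}
Fix a threshold $T$, a tolerance $\tau$, a cap $B$ and a failure probability $\beta$. There is an algorithm that answers up to $K$ adaptive queries of sensitivity $\gamma$ with ``hit'' or ``miss'', and stops after $B$ hits. Outside an event of probability $\beta$ that depends only on its coins, every hit has value at least $T-\tau$ and every miss has value at most $T+\tau$. For an absolute constant $C_0$, it can be made
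\begin{enumerate}
\item[(a)] $(\eps,0)$-private with $\eps=C_0\gamma B\log(K/\beta)/\tau$, or
\item[(b)] $(\eps,\delta)$-private for given $\eps\le1$ and $\delta\le1/2$, if $\tau\ge C_0\gamma\sqrt{B\log(1/\delta)}\log(K/\beta)/\eps$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorem 7.2]{BNSSSU}}]\label{f:transfer}
Let $\eps<1/3$, $\delta<\eps/4$ and $m\ge\eps^{-2}\log(4\eps/\delta)$. If an $(\eps,\delta)$-private algorithm on $S\sim\cD^m$ outputs $f\colon X\to[0,1]$, then $\Pr\{|S(f)-\cD(f)|>18\eps\}<\delta/\eps$.
\end{fact}

\begin{fact}\label{f:exp}
If an $(\eps,\delta)$-private algorithm on $S\sim\cD^m$ outputs $g\colon X\to[0,M]$, then
\[
\E\,S(g)\le e^\eps\,\E\,\cD(g)+\delta M
\qquad\text{and}\qquad
\E\,\cD(g)\le e^\eps\,\E\,S(g)+\delta M.
\]
\end{fact}

To see the last fact, let $g'$ be the output after the point $x_i$ is replaced by a fresh one. Privacy compares $\E\,g(x_i)$ with $\E\,g'(x_i)=\E\,\cD(g)$ in both directions. Now average over $i$.

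\section{The Long Ladder algorithm}

Our algorithm has two parts. The Sorter (Figure~\ref{fig:sort}) receives queries of low sensitivity and privately maintains the sorted list of their values. The Long Ladder (Figure~\ref{fig:ladder}) supplies it with reweighted empirical risks. These stay close to the true risks even though the privacy parameter of the Sorter is a constant.

\paragraph{Parameter settings.}
Let $C$ be a sufficiently large absolute constant, and put
\[
\delta=\Big(\frac{\beta}{kn}\Big)^3,\qquad L=\log\frac1\delta,\qquad m=\Big\lfloor\frac nL\Big\rfloor,\qquad\gamma=\frac2m,\qquad\alpha=\frac{CL^{5/2}}{\sqrt n},\qquad h=\frac\alpha L.
\]
Let $\tau=2^{-J}$ be the power of two in $[CL^{5/4}/\sqrt n,\,2CL^{5/4}/\sqrt n)$. Put $\eps_\ell=2^{-\ell}/24$ and $B_\ell=4^{J-\ell}+1$. We may assume $\alpha\le1/10$, since otherwise the error bound we want is trivial. Then $n\ge100C^2L^5$, $\gamma\le h$, $\tau\le1/5$, $J+1\le L$ and $B_\ell\le n$.

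\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Input:} Queries of sensitivity $\gamma$, one per round, with values $a_1,\dots,a_k\in[0,1]$.

\smallskip
\textbf{Algorithm:} For each multiple $\theta$ of $\alpha$ in $[0,1]$, run an independent copy of this counter.
\begin{itemize}
\item Set $V_0=U_0=1$ and $Z_0=0$. Start a \emph{clock}: an instance of Fact~\ref{f:sv}(a) with threshold $0$, tolerance $\log2$, cap $\lceil L\rceil$, failure probability $\delta^2$ and sensitivity $\gamma/h$.
\item In round $t$:
\begin{enumerate}
\item Set $p_t=1/(1+e^{(a_t-\theta)/h})$, $v_t=p_t(1-p_t)$ and $V_t=V_{t-1}+v_t$.
\item Give $\log(V_t/U_{t-1})$ to the clock. Set $U_t=2U_{t-1}$ on a hit, and $U_t=U_{t-1}$ otherwise.
\item Let $t'$ be $t$ with its lowest nonzero binary digit cleared. Draw $\xi_t\sim\mathrm{Lap}(1)$ and set
\[
Y_t=\sum_{t'<i\le t}p_i+\frac{U_t}{64L}\,\xi_t,\qquad Z_t=Z_{t'}+Y_t.
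\]
\end{enumerate}
\end{itemize}
\textbf{Output} in round $t$: for $j\le t$, let $R_{t,j}$ be the least $\theta$ with $Z_t(\theta)>j-\frac12$, or $1$ if there is none.
\end{minipage}}
\caption{The Sorter. For each $\theta$, $Z_t$ is a noisy soft count of the values below $\theta$, $V_t$ is a soft count of the values near $\theta$, and $U_t$ is a private approximation of $V_t$.}\label{fig:sort}
\end{figure}

We begin with the accuracy of the Sorter. Let $a_{t,j}$ be the $j$-th smallest of $a_1,\dots,a_t$.

\begin{lemma}\label{lem:acc}
Outside an event of probability $\delta$ that depends only on the coins of the Sorter, we have $V_t/2\le U_t\le4V_t$ for all $t,\theta$, and $|R_{t,j}-a_{t,j}|\le2\alpha$ for all $t,j$.
\end{lemma}

\begin{proof}
Each $Z_t$ involves at most $1+\log_2k$ of the variables $\xi_s$. Since $\E e^{|\xi_s|/2}=2$, their absolute values sum to more than $4L$ with probability at most $2k\delta^2$. There are at most $n$ counters. So, except with probability $n(2k^2+1)\delta^2\le\delta$, all these sums are at most $4L$ and all clocks respect their tolerance. Assume this and fix $\theta$.

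The bounds on $U_t$ follow by induction. After a miss, $V_t\le2U_{t-1}=2U_t$ and $U_t\le4V_{t-1}\le4V_t$. After a hit, $U_t=2U_{t-1}\le4V_t$ and $V_t\le2V_{t-1}\le4U_{t-1}=2U_t$. As $U_t\le4+k<2^L$, the cap is never reached.

The noise in $Z_t$ is therefore at most $V_t/4\le\frac14+\sum_{i\le t}v_i$ in absolute value. Note that $p_i-v_i=p_i^2$ and $p_i+v_i\le\min\{1,2p_i\}$. Hence
\[
\sum_{i\le t}p_i^2-\frac14\le Z_t\le\sum_{i\le t}\min\{1,2p_i\}+\frac14.
\]
If $a_i\le\theta-\alpha$ then $p_i\ge1-\delta$, and if $a_i>\theta+\alpha$ then $p_i\le\delta$. Since $2k\delta<1/4$,
\[
|\{i\le t:a_i\le\theta-\alpha\}|-\tfrac12<Z_t<|\{i\le t:a_i\le\theta+\alpha\}|+\tfrac12.
\]
So $Z_t(\theta)>j-\frac12$ holds when $\theta\ge a_{t,j}+\alpha$ and fails when $\theta<a_{t,j}-\alpha$. This gives $a_{t,j}-\alpha\le R_{t,j}\le a_{t,j}+2\alpha$.
\end{proof}

The next lemma is the main step. Changing one sample point may move all $k$ inputs of the Sorter, yet the privacy loss depends on $k$ only through $L$.

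\begin{lemma}\label{lem:priv}
The Sorter is $(\eps_0,\delta)$-private.
\end{lemma}

\begin{proof}
We prove this for the longer transcript that contains all clock answers and all $Y_t$. Fix a deterministic analyst, neighboring samples $S,S'$, and a transcript. The transcript determines the queries and the numbers $U_t$. Let $p_i,v_i,V_i$ be computed from $S$, and $p_i'$ from $S'$.

We have $|dp_i/da_i|=v_i/h$ and $|d\log v_i/da_i|\le1/h$. Thus $\log V_t$ has sensitivity $\gamma/h$, as the clock requires. Since $\gamma\le h$, we also get $|p_i-p_i'|\le e\gamma v_i/h$.

The density of the transcript is a product over $\theta$. Each factor is the probability of the clock answers times the Laplace densities of $Y_1,\dots,Y_k$. By Fact~\ref{f:sv}(a), each clock contributes $O(L^2\gamma/h)$ to the logarithm of the density ratio between $S$ and $S'$.

Call the transcript \emph{good} if $U_t\ge V_t/2$ for all $t,\theta$. An index $i$ lies in at most $L$ of the intervals $(t',t]$, one of each length, and each of these has $t\ge i$. So on a good transcript the Laplace densities of one counter contribute at most
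\[
\sum_t\frac{64L}{U_t}\sum_{t'<i\le t}|p_i-p_i'|
\le\frac{128eL^2\gamma}{h}\sum_i\frac{v_i}{V_i}
\le\frac{128eL^2\gamma}{h}\sum_i\log\frac{V_i}{V_{i-1}}
\le\frac{128eL^3\gamma}{h}.
\]
There are at most $2/\alpha$ counters, so the total is $O(L^4\gamma/\alpha^2)=O(1/C^2)\le\eps_0$. By Lemma~\ref{lem:acc}, the transcript produced from $S$ is good with probability at least $1-\delta$.
\end{proof}

\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Input:} Disjoint blocks $S_0,\dots,S_J$ of the sample, each of size $m$.

\smallskip
\textbf{Algorithm:}
\begin{itemize}
\item For $\ell=1,\dots,J$, keep a function $u_\ell\colon X\to\mathbb R$, initially zero. Write $w_\ell$ for the current $u_\ell$ clipped to $[-2^{-\ell},2^{-\ell}]$, and define
\[
\Delta_\ell(f)=S_{\ell-1}(f)-S_\ell(f)-S_0(w_\ell f).
\]
Start \emph{monitor $\ell$}: an $(\eps_\ell,\delta)$-private instance of Fact~\ref{f:sv}(b) with threshold $2\tau$, tolerance $\tau$, cap $B_\ell$, failure probability $\delta$ and sensitivity $\gamma$.
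\item In round $t$, on receiving $f_t$:
\begin{enumerate}
\item For each $\ell$, give $s\Delta_\ell(f_t)$ to monitor $\ell$ for $s=1$ and then $s=-1$. On a hit, set $u_\ell\leftarrow u_\ell+s\tau f_t$ and restart these two tests. Move on when both miss. \textbf{Abort} after the $B_\ell$-th update of $u_\ell$.
\item Give the Sorter the query $a_t=\min\{1,S_0((1-\sum_\ell w_\ell)f_t)\}$ and \textbf{output} its list.
\end{enumerate}
\end{itemize}
\end{minipage}}
\caption{The Long Ladder. The weight $w_\ell$ learns to predict the gap between adjacent blocks.}\label{fig:ladder}
\end{figure}

We turn to the Long Ladder. It only needs the values of $u_\ell$ on $S_0$, so it runs in time polynomial in $n$ and $k$. Include the answers of the monitors in its transcript, so that the transcript determines every $u_\ell$. Since $\sum_\ell|w_\ell|\le1$, all queries have sensitivity $\gamma$, and $a_t\in[0,1]$. Monitor $\ell$ receives at most $2(k+B_\ell)$ queries, and $\sqrt{B_\ell}/\eps_\ell=O(1/\tau)$. So Fact~\ref{f:sv}(b) requires $\tau^2$ to exceed a constant times $L^{3/2}/m$, which it does.

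\begin{lemma}\label{lem:blocks}
For $0\le\ell\le J$, the transcript is $(2\eps_\ell,L\delta)$-private as a function of $S_\ell$, with the other blocks held fixed. For $\ell=J$ it is $(\eps_J,\delta)$-private.
\end{lemma}

\begin{proof}
A block $S_\ell$ with $\ell\ge1$ is read only by monitor $\ell$ and, if $\ell<J$, by monitor $\ell+1$. The other components can be regarded as part of the analyst. The block $S_0$ is read by the Sorter and by all monitors, and $\sum_{\ell\ge0}\eps_\ell\le2\eps_0$. Apply Fact~\ref{f:comp} and Lemma~\ref{lem:priv}.
\end{proof}

\begin{lemma}\label{lem:abort}
The Long Ladder aborts with probability at most $18L^2n^{3/2}\delta$.
\end{lemma}

\begin{proof}
Fix $\ell\ge1$, and let $\cE$ be the event that monitor $\ell$ causes an abort. Put $W=2^{-\ell}$ and $M=\tau B_\ell$, so that $|u_\ell|\le M$ at all times. Let $H(z)=\max_{|w|\le W}(wz-w^2/2)$. Its derivative is $z$ clipped to $[-W,W]$, which is $1$-Lipschitz. Also $W|z|-W^2/2\le H(z)\le W|z|$. Consider the potential
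\[
\Psi(u)=S_{\ell-1}(u)-S_\ell(u)-S_0(H(u)).
\]
Let $u$ be the final value of $u_\ell$ if $\cE$ occurs, and let $u=0$ otherwise. We bound $\E\Psi(u)$ from both sides.

If the monitor respects its tolerance, each update raises $\Psi(u_\ell)$ by at least $\tau s\Delta_\ell(f_t)-\tau^2/2\ge\tau^2/2$. So $B_\ell$ updates raise it to at least $(W^2+\tau^2)/2$, a number that is at most $M$. In all cases $\Psi(u)\ge-3M$. Hence
\begin{equation}\label{eq:low}
\E\Psi(u)\ge\frac{W^2+\tau^2}{2}\Pr(\cE)-4M\delta.
\end{equation}

On the other hand, $u$ is a function of the transcript. Apply Lemma~\ref{lem:blocks} and Fact~\ref{f:exp} to its positive and negative parts, using $e^{2\eps_i}-1\le4\eps_i$. For every block $i$ this gives
\[
|\E[S_i(u)-\cD(u)]|\le4\eps_i\,\E\,\cD(|u|)+2ML\delta.
\]
The same fact gives $\E\,\cD(|u|)\le2\,\E\,S_0(|u|)+ML\delta$. Since $4\eps_{\ell-1}+4\eps_\ell=W/2$,
\[
\E[S_{\ell-1}(u)-S_\ell(u)]\le W\,\E\,S_0(|u|)+5ML\delta.
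\]
Pointwise, $W|u|-H(u)\le\frac{W^2}2\mathbf 1_{\cE}$. Therefore
\begin{equation}\label{eq:up}
\E\Psi(u)\le\frac{W^2}{2}\Pr(\cE)+5ML\delta.
\end{equation}
Comparing \eqref{eq:low} and \eqref{eq:up} gives $\Pr(\cE)\le18B_\ell L\delta/\tau\le18Ln^{3/2}\delta$. Now sum over $\ell$.
\end{proof}

\begin{theorem}\label{thm:ub}
For every distribution and every analyst, with probability at least $1-\beta$ the Long Ladder satisfies
\[
\max_{1\le j\le t\le k}|R_{t,j}-r_{t,j}|=O\left(\frac{\log^{5/2}(kn/\beta)}{\sqrt n}\right).
\]
\end{theorem}

\begin{proof}
Set $f_t=0$ for the rounds after an abort. By Lemma~\ref{lem:blocks}, each $f_t$ is a $(\tau,\delta)$-private function of $S_J$. Fact~\ref{f:transfer} applies with $\eps=\tau$. It shows that $|S_J(f_t)-\cD(f_t)|\le18\tau$ for all $t$, except with probability $k\delta/\tau$. Assume this. Assume also that there is no abort, that all monitors respect their tolerance, and that the conclusion of Lemma~\ref{lem:acc} holds. The total failure probability is at most $(k/\tau+18L^2n^{3/2}+J+1)\delta\le\beta$.

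At the end of step 1 we have $|\Delta_\ell(f_t)|\le3\tau$ for all $\ell$, because updating $u_\ell$ affects only $\Delta_\ell$. By telescoping,
\[
S_0\Big(\big(1-\textstyle\sum_\ell w_\ell\big)f_t\Big)=S_J(f_t)+\sum_\ell\Delta_\ell(f_t).
\]
Hence $|a_t-\cD(f_t)|\le(3J+18)\tau=O(\alpha)$ for all $t$. It follows that $|a_{t,j}-r_{t,j}|=O(\alpha)$, and Lemma~\ref{lem:acc} completes the proof.
\end{proof}

\section{Deterministic algorithms for general feedback}

We now ask what can be done without noise. A \emph{feedback rule} $F$ is a sequence of maps $F_t\colon[0,1]^t\to[0,1]^{d_t}$, for $t\le k$, each $1$-Lipschitz in the maximum norm. In round $t$ an algorithm must estimate $F_t(\cD(f_1),\dots,\cD(f_t))$. Its error is the largest error over all rounds and coordinates. A \emph{history} is a vector $u\in[0,1]^s$ with $0\le s\le k$.

\begin{definition}
Fix $\alpha\in(0,1)$. Every history has \emph{depth} at least $0$. A history $u\in[0,1]^s$ has depth at least $d+1$ if, for some $s<t\le k$, there is a continuous path in $[0,1]^t$ such that
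\begin{itemize}
\item every point of the path extends $u$ and has depth at least $d$, and
\item its endpoints $v,v'$ satisfy $\|F_t(v)-F_t(v')\|_\infty>\alpha$.
\end{itemize}
The \emph{dimension} $\dim_\alpha(F)$ is the depth of the empty history.
\end{definition}

The dimension is at most $k$, with equality for the rule that reports each risk. The rule that reports the best risk has dimension at most $1/\alpha$, because one endpoint of each path lowers the best risk by more than $\alpha$. For these two rules, part (a) below recovers the bounds of sample splitting and of the Ladder.

\begin{theorem}\label{thm:dim}
Let $F$ be a feedback rule and let $0<\alpha<1/5$.
\begin{enumerate}
\item[(a)] There is a deterministic $(3\alpha,\beta)$-accurate algorithm for $F$ that uses
\[
n=O\big((\dim_\alpha(F)+1)\log(k/\beta)/\alpha^2\big)
\]
samples.
\item[(b)] If an algorithm for $F$ with $n$ samples and $b$ random bits is $(\alpha,1/5)$-accurate, then
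\[
n\log(n/\alpha)+b=\Omega(\dim_{5\alpha}(F)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Split the sample into $\dim_\alpha(F)+1$ blocks. The algorithm keeps a current block and a history $u$, initially empty. Let $d$ be the depth of $u$. In round $t$, let $P_t$ be the set of extensions of $u$ to $[0,1]^t$ that have depth at least $d$. Since $u$ does not have depth $d+1$, the map $F_t$ varies by at most $\alpha$ on each path component of $P_t$. Fix a representative of each component.

Let $Q$ be the box of extensions of $u$ whose new coordinates are within $\alpha$ of the empirical risks on the current block. If $Q\subseteq P_t$, then $Q$ lies in one component, and we output $F_t$ at its representative. Otherwise we replace $u$ by a point of $Q\setminus P_t$, output $F_t(u)$, and move to the next block. This lowers the depth, so the blocks do not run out.

Consider the moment when a block is opened. Let $v_t^*$ consist of $u$ followed by the true risks of the later models. Imagine that, for as long as $v_t^*\in P_t$, the analyst is given $F_t$ at the representative of the component of $v_t^*$. The models submitted in this imagined run are independent of the block. By Hoeffding's inequality, the block estimates all their risks within $\alpha$, except with probability $\beta/(k+1)$.

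In that case, induction on $t$ shows that $v_t^*\in Q$ and that the real run agrees with the imagined one until the block is discarded. So $u$ always stays within $2\alpha$ of the true risks, and every output has error at most $3\alpha$. A union bound over the blocks finishes the proof.
\end{proof}

\subsection{Lower bounds for deterministic algorithms}

Following~\cite{HU}, call an algorithm \emph{natural} if it sees models only through their values on the sample. Lemma~\ref{lem:ramsey} in the appendix reduces lower bounds to natural algorithms, and it does so without adding randomness.

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
Clip all outputs to $[0,1]$ and round them to multiples of $\alpha$. There are now finitely many outputs, and the algorithm is $(3\alpha/2,1/5)$-accurate. Let $N=\lceil24n/\alpha\rceil$. By Lemma~\ref{lem:ramsey}(a), we may assume that the algorithm is natural and that $\cD$ is uniform on $[N]$. Suppose that $\dim_{5\alpha}(F)>\log_{3/2}(N^n2^b)$. We describe a deterministic analyst that makes the algorithm fail with probability at least $1/4$.

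The analyst works in stages and records one bit per stage. It keeps a history $u$ within $\alpha$ of the true risks, and a set of \emph{accused} points. It also keeps the set $\mathcal V$ of pairs (sample, random bits) that are consistent with its record. Given the record, the true pair is uniform on $\mathcal V$.

A stage begins by accusing every point that occurs in the sample for at least a third of $\mathcal V$. If more than $\alpha N/2$ points are now accused, the analyst gives up. Otherwise it takes a path, from $v$ to $v'$, that witnesses the depth of $u$ at scale $5\alpha$. Choose a coordinate of $F_t$ in which the endpoints differ by more than $5\alpha$, say with $v'$ giving the larger value. The bit of this stage says whether the output in round $t$ exceeds the midpoint of the two values in this coordinate.

To a point $y$ of the path associate the following batch of new models. Model $i$ has loss $1$ on the unaccused points $x\le y_iN$, and loss $0$ elsewhere. Take finitely many points along the path, from $v$ to $v'$, at consecutive distances at most $1/N$. Pass from each of their batches to the next by changing one loss value at a time. Every batch in the resulting chain has risks within $2/N+\alpha/2\le\alpha$ of some point of the path.

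For a batch in the chain, let $\pi$ be the fraction of $\mathcal V$ for which the bit would be $1$. An accurate output is within $5\alpha/2$ of $F_t(v)$ on the first batch, and of $F_t(v')$ on the last. It therefore gives bit $0$ on the first batch and bit $1$ on the last. There are two cases.
\begin{itemize}
\item Suppose $\pi\ge1/3$ on the first batch or $\pi\le2/3$ on the last. The analyst submits that batch and stops. The algorithm fails with conditional probability at least $1/3$.
\item Otherwise some batch has $\pi\in[1/3,2/3]$. Indeed, the algorithm is natural, so changing a loss at an unaccused point changes $\pi$ by less than $1/3$. The analyst submits this batch and replaces $u$ by the corresponding point of the path.
\end{itemize}
In the second case, $|\mathcal V|$ is multiplied by at most $2/3$ and the depth of $u$ falls by at most one. Since $\mathcal V$ is never empty, the analyst stops or gives up before the depth is exhausted.

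Each accused point belongs to the sample with conditional probability at least $1/3$ when it is first accused. So the expected number of accused points is at most $3n$. By Markov's inequality, the analyst gives up with probability at most $1/4$. The algorithm therefore fails with probability at least $\frac34\cdot\frac13>\frac15$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:det}
If an algorithm with $n$ samples and $b$ random bits is $(1/6,1/5)$-accurate for full leaderboard error on $k$ models, then $k=O((n\log(2n)+b)^2)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dim}(b), it suffices to show that sorting has $\dim_{5/6}\ge d$ whenever $d(d+1)/2\le k$. Suppose a history has $z$ zeros and at most $s-1$ entries strictly between $0$ and $1$. Append $s$ zeros, and then raise the new entries to $1$, one after another. The entry of rank $z+s$ is $0$ at the start of this path and $1$ at its end. Every point of the path has at most $s$ entries strictly between $0$ and $1$. So the construction can be repeated for $s=1,\dots,d$.
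\end{proof}

\section{Leaderboards with names}

In this section the output in round $t$ is an ordering $\sigma_t$ of the models submitted so far.

\begin{definition}
The \emph{ranking error with slack $\rho$} is the maximum of
\[
\cD(f_{\sigma_t(j)})-r_{t,\lfloor(1+\rho)j\rfloor}
\]
over all $t\le k$ and $j\ge1$ with $\lfloor(1+\rho)j\rfloor\le t$.
\end{definition}

Places $j<1/\rho$ get no slack at all. Decreasing $\rho$ makes the task harder. So part (b) below also shows that the error cannot tend to zero when $0\le\rho\le1/n$.

\begin{theorem}\label{thm:names}
Consider ranking error with slack $\rho\in[1/n,1]$.
\begin{enumerate}
\item[(a)] There is an efficient deterministic algorithm that is $(\alpha,\beta)$-accurate for
\[
\alpha=O\big(\log^{2/3}(kn/\beta)\,(\rho n)^{-1/3}\big).
\]
\item[(b)] If $n$ is sufficiently large and $k\ge n^{15}$, then no algorithm is $(\frac1{90}(\rho n)^{-1/3},\frac1{10})$-accurate.
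\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $L=3\log(kn/\beta)$ as before. For $\eta\le1$, split the sample into blocks of size $\lceil L/\eta^2\rceil$. Append each new model at the bottom of the ordering. Then compute the ranking error of the current ordering, using empirical risks on the current block in place of risks. If it exceeds $5\eta$, sort all models by these empirical risks and open a new block.

Until a block is discarded, the outputs do not depend on it. By Hoeffding's inequality, with probability $1-\beta$ all empirical risks that we compute are accurate to within $\eta$. The ranking error is then at most $7\eta$.

It remains to count the blocks. Let $c_t(\theta)$ be one plus the number of $i\le t$ with $\cD(f_i)\le\theta$. Here $\theta$ ranges over $1$ and the multiples of $\eta$ in $[0,1]$. Suppose place $j$ triggers a sort in round $t$, and the previous sort was in round $s$, with $s=0$ if there was none. Write $j'=\lfloor(1+\rho)j\rfloor$.

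If $j\le s$, the model in place $j$ has risk at most $r_{s,j}+2\eta$ and more than $r_{t,j'}+3\eta$. So some $\theta$ satisfies $r_{t,j'}\le\theta<r_{s,j}$. If $j>s$, take $\theta=1$. In both cases $c_s(\theta)\le j$ and $c_t(\theta)\ge j'+1>(1+\rho)j$. Thus $\sum_\theta\log c_t(\theta)$ grows by at least $\log(1+\rho)$ from one sort to the next. This sum is at most $(2+1/\eta)\log(k+1)$, so $O(L/(\rho\eta))$ blocks suffice. Solving $n=\Theta(L^2/(\rho\eta^3))$ for $\eta$ gives the claim.
\end{proof}

The lower bound shows that this use of fresh data is unavoidable. The analyst can force about $1/(\rho\alpha)$ updates, and each update exposes about $1/\alpha^2$ sample points.

\begin{proof}[Proof of (b)]
Put
\[
w=\frac{(\rho n)^{-1/3}}{30},\quad I=\Big\lfloor\frac1{2w}\Big\rfloor,\quad Q=\Big\lfloor\frac{1+\rho}{2\rho}\Big\rfloor,\quad N=n^4,\quad K=n^{13},\quad g=n^{-2}.
\]
Then $I\ge1/(4w)$, $1/(4\rho)\le Q\le n$ and $IQ\le15n$. Suppose some algorithm is $(w/3,1/10)$-accurate. By Lemma~\ref{lem:ramsey}(b), a natural algorithm has error at most $w/3$ with probability at least $0.89$ when $\cD$ is uniform on $[N]$.

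The attack runs through the levels $\theta=\frac34-w,\frac34-2w,\dots,\frac34-Iw$. At each level it submits $Q$ batches of $K$ models, so it uses at most $k$ models. Batch $q$ of level $\theta$ is as follows.
\begin{itemize}
\item Independently, each model $i$ is \emph{low}, \emph{high} or a \emph{probe}, with probabilities $\frac{1-g}2$, $\frac{1-g}2$ and $g$. Accordingly, $p_i$ is $\theta$, is $\theta+w$, or is uniform on $[\theta,\theta+w]$.
\item Draw independent bits $c_{ix}\sim\mathrm{Bernoulli}(p_i)$ for $x\in[N]$. Model $i$ has loss $c_{ix}$ on unaccused points $x$, and loss $0$ on accused points.
\item After the batch, let $y_i\in\{0,1\}$ indicate whether model $i$ is in the first $j_q$ places, where $j_q=\lfloor(qK/2-K/n)/(1+\rho)\rfloor$.
\item Let $\psi_{ix}=(p_i-c_{ix})/(p_i(1-p_i))$ if $i$ is a probe, and $\psi_{ix}=0$ otherwise. Compute $z=\psi^\top y/(gK)\in\mathbb R^N$, and accuse every $x$ with $z_x>1/n$.
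\end{itemize}

\begin{claim}\label{cl:typ}
With probability $1-e^{-\Omega(n)}$, every batch has $K/2\pm K/n^2$ low models and at most $2gK$ probes, and every model $i$ has risk within $w/4$ of $p_i$. Moreover, $\E\|z\|_2^2\le13$ for every batch.
\end{claim}

\begin{proof}
Hoeffding's inequality gives the two counts. It also shows that the average of $c_{ix}$ over $x$ is within $w/8$ of $p_i$.

Each entry of $\psi^\top\psi/(gK)$ is an average of $K$ independent variables bounded by $16/g$. Its mean is $0$ off the diagonal and at most $16/3$ on it. Since $Kg^2/N^2=n$, all entries are within $1/(2N)$ of their means with probability $1-e^{-\Omega(n)}$. The matrix then has operator norm at most $6$. Only probes contribute to $z$, so
\[
\|z\|_2^2\le\frac{6gK\cdot2gK}{(gK)^2}=12.
\]
Each batch therefore accuses at most $12n^2$ points. In total at most a fraction $180/n\le w/8$ of the domain is accused, which gives the bound on the risks. Finally, $\|z\|_2^2\le16N/g^2$ always, so the exceptional event adds $o(1)$ to the expectation.
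\end{proof}

Fix a batch, and let $T$ be the set of sample points that are unaccused when it begins.

\begin{claim}\label{cl:score}
$\E\sum_{x\in T}z_x\ge1/(5w)$.
\end{claim}

\begin{proof}
Let $D=\sum_{i\text{ low}}y_i-\sum_{i\text{ high}}y_i$, with both sums taken over this batch. Suppose the algorithm is accurate and the event of Claim~\ref{cl:typ} holds. The current level has produced $qK/2\pm K/n$ low models so far, which is at least $(1+\rho)j_q$. So each of the first $j_q$ places holds a model of risk at most $\theta+w/4+w/3<\theta+3w/4$. Such a model is a low model or a probe of the current level.

This level has at most $2K/n$ probes. Hence the number of its low models outside the first $j_q$ places is at most
\[
\frac{qK}2+\frac{3K}n-j_q\le\frac{qK}{2}\cdot\frac{\rho}{1+\rho}+o(K)\le\frac K4+o(K).
\]
It follows that $D\ge K/4-o(K)$. Since always $D\ge-K$, we get
\[
\E D\ge(0.89/4-0.11-o(1))K\ge K/10.
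\]

Let $G_i(p)$ be the expectation of $y_i$ when model $i$ is generated with $p_i=p$. Then $\E D=\frac{1-g}2\sum_i(G_i(\theta)-G_i(\theta+w))$. The algorithm is natural, so $y_i$ depends on $p_i$ only through the bits $c_{ix}$ with $x\in T$. Differentiating their product distribution gives
\[
-G_i'(p)=\E\Big[y_i\sum_{x\in T}\frac{p-c_{ix}}{p(1-p)}\;\Big|\;p_i=p\Big].
\]
Averaging over the parameter of a probe, we obtain
\[
\E\sum_{x\in T}z_x=\frac1{wK}\sum_i\big(G_i(\theta)-G_i(\theta+w)\big)=\frac{2\,\E D}{(1-g)wK}\ge\frac1{5w}.\qedhere
\]
\end{proof}

Let $A$ be the number of points of $T$ that this batch accuses. The other points of $T$ contribute at most $1$ to $\sum_{x\in T}z_x$, so $\sum_{x\in T}z_x\le1+\sqrt A\,\|z\|_2$. By the Cauchy--Schwarz inequality and the two claims,
\[
\sqrt{13\,\E A}\ge\frac1{5w}-1\ge\frac1{10w}.
\]
No sample point is counted in two batches. Summing over the $IQ$ batches gives
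\[
n\ge\frac{IQ}{1300w^2}\ge\frac1{20800\rho w^3}=\frac{27000}{20800}\,n,
\]
a contradiction.
\end{proof}

\section{Conclusion and open problems}

A reusable leaderboard need not ignore most submissions. It can display the score at every rank, at all times, with nearly the accuracy of a fresh holdout set. This requires randomness, and adding the names of the models changes the optimal exponent from $1/2$ to $1/3$.

Three questions remain. We have not determined the optimal power of the logarithm in Theorem~\ref{thm:ub}. Our lower bounds use very large domains, and the analyst in Theorem~\ref{thm:dim}(b) is inefficient, so it would be good to know how small the domain can be. Finally, we have no analogue of Theorem~\ref{thm:dim} for randomized algorithms. The paths in Corollary~\ref{cor:det} are long, which is why noise defeats them. This suggests that such an analogue must measure the length of a path as well as its existence.

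\appendix
\section{Reduction to natural algorithms}

The usual reduction to natural algorithms encrypts the queries~\cite{HU,SU}. The natural algorithm it produces uses many random bits, which we cannot afford. We use Ramsey theory instead, as was done for private learning in~\cite{ALMM}.

\begin{lemma}\label{lem:ramsey}
Fix $n,k,N,b$ and a finite set of possible outputs. There is a finite domain $X$ with the following property. For every algorithm over $X$, there are points $x_1,\dots,x_N$ and models $f_{t,c}\colon X\to\{0,1\}$, for $t\le k$ and $c\in\{0,1\}^N$, with $f_{t,c}(x_i)=c_i$. Restrict attention to samples from these points, and to analysts whose $t$-th model is some $f_{t,c}$.
\begin{enumerate}
\item[(a)] If the algorithm uses $b$ random bits, its outputs are determined by these bits, the sample, and the values of the submitted models on the sample.
\item[(b)] For an arbitrary randomized algorithm, there is a natural algorithm whose transcript with any such analyst is within total variation distance $1/100$ of the original.
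\end{enumerate}
\end{lemma}

\begin{proof}
We use the theorem of Ne\v{s}et\v{r}il and R\"odl~\cite{NR} and Abramson and Harrington~\cite{AH}. It concerns finite linearly ordered structures in a fixed finite relational language. For any such structures $A,B$ and any number of colors, there is a structure $G$ such that every coloring of the copies of $A$ in $G$ is constant on the copies inside some copy of $B$. Apply this repeatedly, once for each isomorphism type of substructure of $B$. We obtain a $G$ such that, for every coloring of all subsets of $G$, there is a copy of $B$ in which isomorphic substructures have equal colors.

Our language has a unary relation that divides the elements into points and models, and a binary relation that gives the loss of a model on a point. Let $B$ consist of the points $1<\dots<N$, followed by the models $(t,c)$ in lexicographic order, where $(t,c)$ has loss $c_i$ on point $i$. Let $X$ be the set of points of $G$.

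Consider a subset of $G$ with $1\le s\le n$ points and $1\le t\le k$ models. Each map $[n]\to[s]$ defines a sample from its points, listed in increasing order. Submit its models in increasing order. For (a), color the subset by the table of $t$-th outputs, indexed by these maps and by the random bits.

For (b), partition the distributions on outputs into finitely many cells of total variation diameter at most $1/(100k)$. Now index the table by the maps and by the earlier outputs. Each entry is the cell containing the conditional distribution of the $t$-th output, chosen arbitrarily if the condition has probability zero. All other subsets get a default color. In both cases the number of colors does not depend on $G$.

Pass to the copy of $B$ given by the theorem. There, the isomorphism type of the substructure formed by a sample and the submitted models is determined by the sample and the values of the models on it. Hence so is its color, which proves (a). For (b), let the natural algorithm draw each output from a fixed member of the indicated cell. The two algorithms can be coupled so that they first disagree in any given round with probability at most $1/(100k)$.
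\end{proof}

\end{document}
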